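# Chattering of pointwise state constraints in elliptic optimal control with polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-quadratic optimal control problem for $-\Delta y+y=u$ on the unit disc, with Neumann boundary conditions and constant state bounds, is considered. For every positive control cost, a polynomial desired state is constructed for which the active set and the support of the Lagrange multiplier have infinitely many connected components. They accumulate at the centre of the disc. In one space dimension this cannot happen for analytic data. Under the hypotheses of the known convergence theorems, the active sets of the Lavrentiev and Lavrentiev prox iterates for this problem split into arbitrarily many parts. The desired state is symmetric and degenerate at the centre, and no genericity is claimed.

**Mathematical subject classification:** 49K20, 49J40, 35R35.

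**Key words:** optimal control, pointwise state constraints, active set, chattering, measure-valued multiplier, fourth order obstacle problem, Lavrentiev regularization.

## 1 Introduction

The multiplier of a pointwise state constraint is a measure on the active set (see [4]). This is the reason for the Lavrentiev regularization [13] and for its prox version, introduced by Gugat [8]. How complicated can this measure be when the data are as simple as possible?

Bergounioux and Kunisch [2] describe the multiplier under the assumption that the active set consists of finitely many regular pieces. Methods that treat the active set as an unknown shape, such as [9], start from a similar picture. The regularity results in [5] need no such assumption, but they do not determine the geometry. In terms of the state, the problem is an obstacle problem of fourth order. Its free boundary has been studied near special classes of points, see [1, 3] and the survey [7].

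For $C^\infty$ data no finite structure can be expected, even in obstacle problems of second order (see [16]). For analytic data the expectation is different. Lewy [12] proved that a membrane touches an analytic thin obstacle in finitely many intervals. For ordinary differential equations, Robbins [15] found infinitely many contacts, but his constraint is of third order. The one-dimensional version of our problem has a constraint of second order, and its active set has finitely many components (Example 1).

In this paper we show that this finiteness fails in the plane, for a disc, constant coefficients, constant bounds and a suitable polynomial desired state. To our knowledge, no example with analytic data was known.

The mechanism is as follows. In polar coordinates, the distance from the state to the upper bound is close to
$$r^{k+3}\,(1+a(r)\cos k\theta)$$
with a large integer $k$. The constraint therefore confines $a$ between two walls near $\pm1$. Between contacts, $a$ is essentially a combination of $r^{-3}$ and $r^{-1}$. It behaves like an unstable oscillator that hits the two walls alternately as $r\to0$.

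The main work is to show that the impacts stay weak on all scales. We use logarithmic coordinates as in [10] and test the equation with the scaling derivative, as in the monotonicity formula of Weiss [17]. This leads to a frequency inequality of Popov's type [14].

We first state the problem and the result (section 2). Then we impose the constraint on an annulus only and prove estimates that do not depend on its inner radius (section 3). The example is obtained as this radius tends to zero (section 4). The consequences for the Lavrentiev prox-regularization (section 5) and further examples (section 6) close the paper.

## 2 The Elliptic Problem with constant state bounds

Let $\Omega\subset\mathbb R^2$ be the unit disc, with boundary $\Gamma$ and polar coordinates $(r,\theta)$. Let real numbers $\kappa>0$ and $y_a<y_b$ be given. Consider the problem

$$
\mathbf P\ \begin{cases}
\text{minimize } \frac12\int_\Omega (y-y_d)^2\,dx+\frac\kappa2\int_\Omega u^2\,dx\ \text{ subject to}\\
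\partial_n y=0\ \text{ on }\Gamma,\\
-\Delta y+y=u\ \text{ in }\Omega,\\
y_a\le y\le y_b\ \text{ in }\Omega.
\end{cases}
$$

The constant $(y_a+y_b)/2$ is a Slater control. Let $u_*$, $y_*$ and $\mu_*$ denote the optimal control, the optimal state and the multiplier. All three are unique.

**Theorem 2.1.** *For every sufficiently large odd integer $k$ there is a polynomial $y_d$ such that $y_*>y_a$ on $\overline\Omega$ and the following statements hold.*

1. *There are radii $r_1>r_2>\dots\to0$ with $r_{j+1}\ge k^{-4}r_j$ such that for all $j$*
$$y_*<y_b\ \text{ on }\{r=r_j\},\qquad \mu_*(\{r_{j+1}<r<r_j\})>0 .$$
2. *The active set $\{y_*=y_b\}$ is a compact subset of $\Omega$. It is contained in the $k$ lines $\sin k\theta=0$.*

*In particular, $\mu_*$ is singular, and both the active set and the support of $\mu_*$ have infinitely many connected components.*

The proof is given in sections 3 and 4. Until its last step we omit the lower bound.

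Let $A=-\Delta+1$ with $D(A)=\{y\in H^2(\Omega):\partial_ny=0\}$. Define
$$w=y_b-y,\qquad g=\frac{(1+\kappa)y_b-y_d}{\kappa},\qquad L=\Delta^2-2\Delta+1+\frac1\kappa .$$
For a finite measure $f$, let $\mathcal Gf\in D(A)$ be the solution of
$$(A\mathcal Gf,A\varphi)+\kappa^{-1}(\mathcal Gf,\varphi)=\int\varphi\,df\qquad(\varphi\in D(A)).$$
Then $L\mathcal Gf=f$ in $\Omega$. The operator $\mathcal G$ commutes with rotations and reflections. It is bounded from the measures to $H^2(\Omega)$, and from $L^2(\Omega)$ to $H^4(\Omega)\subset C^2(\overline\Omega)$.

Suppose that the constraint $y\le y_b$ is imposed on a compact set $E$. By the multiplier rule under the Slater condition (see [4]), $y$ is optimal if and only if there is a measure $\mu\ge0$ on $E$ with
$$w=\mathcal G(g+\mu),\qquad w\ge0\ \text{ on }E,\qquad w=0\ \text{ on }\operatorname{supp}\mu. \tag{1}$$
The multiplier is $\kappa\mu$.

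## 3 The Problem with state constraints on an annulus

### 3.1 Data and logarithmic coordinates

Let $k\ge21$ be odd, $d=k+3$ and $\eta=1/k$. Let $0<\rho<1/8$ and $0<\delta<\rho/e$. The polynomials
$$h_0=\tfrac14\big(1-(1-r^d)^4\big),\qquad h_1=\rho^3r^k\cos k\theta\,(1-r^d)^4$$
satisfy $\partial_nh_i=\partial_n\Delta h_i=0$ on $\Gamma$. Hence $\mathcal GLh_i=h_i$.

The map $\ell(f)=\big((\mathcal Gf)(0),\Delta(\mathcal Gf)(0)\big)$ is bounded on $L^2(\Omega)$. It maps the radial functions onto $\mathbb R^2$, as one sees with $f=L\varphi$ for radial test functions $\varphi$. The radial polynomials divisible by $r^d$ are dense among the radial functions. So we can fix two such polynomials with $\ell(q_1)=(1,0)$ and $\ell(q_2)=(0,1)$.

For $c\in\mathbb R^2$ and $\tau\in[0,1]$, let $(w,\mu)$ be the solution of (1) with
$$g=L(h_0+\tau h_1)+c_1q_1+c_2q_2,\qquad E=\{\delta\le r\le2\rho\}. \tag{2}$$
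By uniqueness, $w$ and $\mu$ are even and $2\pi/k$-periodic in $\theta$. The function $w$ is analytic for $r<\delta$. We call the solution *centred* if $w(0)=\Delta w(0)=0$.

Throughout, $C$ and $C'$ denote positive absolute constants. The constants $C_k$ may depend on $k$ and $\kappa$, but not on $\rho,\delta,c,\tau$.

Define
$$s=k\log(r/\rho),\qquad \vartheta=k\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z,\qquad W(s,\vartheta)=r^{-d}w .$$
The annulus $E$ corresponds to $s_0\le s\le s_1$, where $s_0<-k$ and $s_1=k\log2$. With $\alpha=1+3\eta$ and $\beta=1+\eta$ we have
$$\Delta^2(r^dW)=k^4r^{d-4}\,\mathcal PW,\qquad \mathcal P=\big((\partial_s+\alpha)^2+\partial_\vartheta^2\big)\big((\partial_s+\beta)^2+\partial_\vartheta^2\big).$$
On the mode $e^{il\vartheta}$ the operator $\mathcal P$ acts as $P_l(\partial_s)$, where
$$P_l(z)=((z+\alpha)^2-l^2)((z+\beta)^2-l^2).$$
In particular,
$$P_1(z)=(z+\eta)(z+3\eta)(z+2+\eta)(z+2+3\eta).$$
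We write $a(s)\cos\vartheta$ for the part of $W$ in the modes $l=\pm1$.

Let $\nu$ be the image of $(2\pi k^3)^{-1}r^{2-d}\mu$ on $\mathbb R\times\mathbb T$. With this normalization, $\Delta^2(r^dU)=\mu$ means $\mathcal PU=2\pi\nu$. Let $n_l$ be the $s$-marginal of $e^{-il\vartheta}\nu$. By symmetry, $n_1$ is the marginal of $\cos\vartheta\,\nu$. We measure the size of the multiplier by
$$m(s)=\int e^{-|s-s'|/4}\,dn_0(s'),\qquad M=\sup_{s\in\mathbb R}m(s).$$
Note that
$$n_0([s,s+1])\le Cm(s),\qquad m(s')\le e^{|s-s'|/4}m(s). \tag{3}$$

Finally, define
$$G_l(s)=\frac1{2\pi i}\int\frac{e^{zs}}{P_l(z)}\,dz,\qquad K(s,\vartheta)=\sum_{l\ne\pm1}G_l(s)e^{il\vartheta}.$$
The integral is taken along $\operatorname{Re}z=0$ for $l\neq\pm1$, and along $\operatorname{Re}z=-1$ for $l=1$. Let
$$\Phi(s)=\frac{e^{-(2+\eta)s}-e^{-(2+3\eta)s}}{2\eta}\,\mathbf 1_{s>0},\qquad Z=2\,\Phi*n_1 .$$
Then $\Phi\ge0$, $\Phi+|\Phi'|\le Ce^{-s}$, and $(\partial_s+2+\eta)(\partial_s+2+3\eta)Z=2n_1$.

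**Lemma 3.1.** *We have $G_0(s)=0$ for $s<0$. For $j\le2$,*
$$|G_1^{(j)}(s)|\le Ce^{-s},\qquad |G_1^{(j)}(s)|\le C_k\min\{e^{-2s},e^{-3\eta s}\}.$$
*The kernel $K$ is of class $C^1$, and*
$$|K|+|\nabla K|+|K_{\vartheta\vartheta}-K_{ss}|+\|D^2K\|_{L^2((s,s+1)\times\mathbb T)}\le Ce^{-|s|/2}.$$
*For $|s|\ge1$ the same bound holds pointwise for all derivatives of order at most three.*

**Proof.** The statements on $G_0$ and $G_1$ follow from the residue theorem and from $|P_1(-1+i\xi)|\ge C'(1+\xi^2)^2$.

For $l\ne\pm1$ and $|\operatorname{Re}z|\le1/2$, the four linear factors of $P_l$ give
$$|P_l(z)|\ge C'\big(1+l^2+(\operatorname{Im}z)^2\big)^2. \tag{4}$$
Shifting the contour yields $|G_l^{(j)}(s)|\le C(1+|l|)^{j-3}e^{-|s|/2}$ for $j=0,1$. This proves the $C^1$ bound.

The function $\tilde K=K+2G_1\cos\vartheta$ satisfies $\mathcal P\tilde K=2\pi\delta_0$. Put $\zeta=(s,\vartheta)$. Near the origin,
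$$\mathcal P\big(\tilde K-\tfrac14|\zeta|^2\log|\zeta|\big)=O(1/|\zeta|).$$
By interior regularity, the function in parentheses is bounded there in $W^{4,3/2}\subset C^2$. The second derivatives of $|\zeta|^2\log|\zeta|$ are locally square integrable, and $(\partial_\vartheta^2-\partial_s^2)(|\zeta|^2\log|\zeta|)$ is bounded. Away from the origin we use interior estimates for $\mathcal P\tilde K=0$ and, for $|s|>1/2$, for $\mathcal PK=0$. $\square$

### 3.2 Representation of centred solutions

For small $\rho$, the boundary and the lower order terms of $L$ have a negligible effect, uniformly in $\delta$. If $\mu\ne0$, let $s_\mu$ be the largest point of $\operatorname{supp}n_0$ and let $r_\mu$ be the corresponding radius.

**Lemma 3.2.** *There is $\rho_0(k,\kappa)>0$ such that for $\rho\le\rho_0$ every centred solution with $M\le1$ has the following properties.*

*(i) We have $|c|\le\eta^3$, and for $0<r\le1$*
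$$W=H+a\cos\vartheta+K*\nu+R,\qquad\|R\|_{C^2}\le\eta^3, \tag{5}$$
*where $H=r^{-d}h_0\ge1/4$. For $s\le s_1$, (5) also holds with $H=1$.*

*(ii) If $\mu\neq0$, then for $s\ge s_\mu$*
$$a=\tau e^{-3\eta s}(1-r^d)^4+b,\qquad |b|+|b'|\le CMe^{-(s-s_\mu)}+\eta^3. \tag{6}$$
*If $\mu=0$, this formula holds everywhere with $b=0$.*

*(iii) On $[s_0,s_1]$ we have $|a|+|a'|\le C$ and*
$$|a''+4\eta a'+3\eta^2a-Z|\le\eta^3. \tag{7}$$

**Proof.** It suffices to prove the assertions with $C_k\rho$ in place of $\eta^3$. Let $\mu^1$ be the part of $\mu$ in the modes $e^{\pm ik\theta}$. Fix a smooth radial cut-off function $\chi$ that equals $1$ for $r\le1/2$ and vanishes near $\Gamma$.

(i) The function $v=r^d(K*\nu)$ satisfies $\Delta^2v=\mu-\mu^1$ for $r>0$. For $0<r<\delta$ it is biharmonic and $O(r^d)$, and it has only modes with $|l|\ge2$. Hence it is smooth at the origin and $O(r^{2k})$ there.

Write $L(\chi v)=\mu-\mu^1+f$. For $s\ge s_1$ we have $m(s)\le e^{-(s-s_1)/4}$. Thus Lemma 3.1 gives
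$$\|r^{3-d}f\|_{L^2(\Omega)}^2\le C_k\int_{\mathbb R} r^4m^2\,ds+C_k\rho^{k/2}\le C_k\rho^4 .$$
Here the term $\rho^{k/2}$ accounts for the derivatives of $\chi$. We have
$$w=h_0+(\tau h_1+\mathcal G\mu^1)+\chi v+e,\qquad e=\mathcal GF,\qquad F=c_1q_1+c_2q_2-f .$$
The first three summands vanish at the origin together with their Laplacians. Since $w$ is centred, $e(0)=\Delta e(0)=0$, that is, $c=\ell(f)$. Consequently
$$|c|+\|r^{3-d}F\|_{L^2(\Omega)}\le C_k\rho^2 .$$

Near the origin, $e$ and $F$ are smooth and $F=O(r^d)$. Suppose that the first nonzero Taylor term of $e$ had degree at most $d$. This term would be biharmonic. It would also be radial, because $d<2k$ and $e$ has no modes $l=\pm1$. So it would be a multiple of $1$ or $r^2$, which is excluded. Hence $e=O(r^{d+1})$.

Let $\chi_0$ be a radial cut-off function supported in $r\le r_0$ and equal to $1$ for $r\le r_0/2$. Then $U=r^{-d}\chi_0e$ belongs to $H^4(\mathbb R\times\mathbb T)$. By (4), Plancherel's theorem and $Le=F$,
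$$\|U\|_{H^4}\le C\|\mathcal PU\|_{L^2}\le C_k\|r^{3-d}F\|_{L^2(\Omega)}+C_kr_0^2\|U\|_{H^2}+C(k,\kappa,r_0)\|e\|_{H^3(\Omega)}.$$
Fix $r_0=r_0(k,\kappa)$ so small that the middle term can be absorbed. Since $\|e\|_{H^4(\Omega)}\le C_k\rho^2$, the function $r^{-d}e$ is bounded by $C_k\rho^2$ in $C^2$ with respect to $(s,\vartheta)$, for all $0<r\le 1$. By Lemma 3.1 the same holds for $(1-\chi)K*\nu$. Their difference is $R$. For $s\le s_1$ we also have $\|H-1\|_{C^2}\le C_k\rho^d$. This proves (i).

(ii) Put $b_0=2G_1*n_1$ and $v_1=r^db_0\cos\vartheta$. Then $v_1$ is smooth at the origin and $\Delta^2v_1=\mu^1$. Lemma 3.1 gives $|b_0|+|b_0'|\le CMe^{-(s-s_\mu)}$ for $s\ge s_\mu$. It also gives
$$|v_1|+r|\nabla v_1|+r^2|D^2v_1|\le C_k\,r_\mu^d\min\{(r/r_\mu)^k,(r_\mu/r)^{k-3}\}.$$
Hence $f_1=L(\chi v_1)-\mu^1$ satisfies $\|f_1\|_{L^2(\Omega)}\le C_kr_\mu^{d-1}$. The function $e_1=\mathcal Gf_1$ has only the modes $e^{\pm ik\theta}$, so it vanishes at the origin together with its gradient. Its $C^2$ bound yields
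$$|e_1|+r|\nabla e_1|\le C_kr_\mu^{d-1}r^2\le C_k\rho\,r^d\qquad(r\ge r_\mu).$$
Now (6) follows from $r^da\cos\vartheta=\tau h_1+\chi v_1-e_1$.

(iii) From (5) and $W\ge0$ at $\vartheta=0$ and $\vartheta=\pi$ we get $|a|\le C$ on $[s_0,s_1]$. The equation $L(r^da\cos\vartheta)=\mu^1+\tau Lh_1$ reads
$$P_1(\partial_s)a=2n_1+F_1,\qquad |F_1|\le C_kr^2(|a|+|a'|+|a''|)+C_k\rho^3r .$$
The measure $n_1$ has bounded variation on unit intervals. For small $\rho$, the interpolation inequalities for intermediate derivatives therefore give $|a'|+|a''|\le C$ on $[s_0,s_1]$. Thus $|F_1|\le C_k\rho^2$ there.

For $r<\delta$, the power series of the solution has the form
$$a=\gamma_0r^{-3}+\gamma_1r^{-1}+r\,\psi(r^2).$$
The recursion for its coefficients shows that $\psi$ is an entire function that depends linearly on $(\gamma_0,\gamma_1,\tau\rho^3)$. The bounds for $a$ and $a'$ at $s_0$ give
$$|\gamma_0|\delta^{-3}+|\gamma_1|\delta^{-1}\le C_k\big(1+\delta(|\gamma_0|+|\gamma_1|)\big).$$
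Hence $|\gamma_0|+|\gamma_1|\le C_k\rho$ for small $\rho$.

Put $Y=(\partial_s+\eta)(\partial_s+3\eta)a$. This operator annihilates $r^{-3}$ and $r^{-1}$. So the left limits of $Y$ and $Y'$ at $s_0$ are bounded by $C_k\rho^2$. Moreover, $Z=0$ for $s\le s_0$, and
$$(\partial_s+2+\eta)(\partial_s+2+3\eta)(Y-Z)=F_1 .$$
Integration from $s_0$ gives $|Y-Z|\le C_k\rho^2$ on $[s_0,s_1]$. $\square$

### 3.3 Uniform smallness of the multipliers

The following lemma is the central step.

**Lemma 3.3.** *There are absolute constants $M_0\in(0,1)$ and $k_0$ with the following property. Let $k\ge k_0$ and $\rho\le\rho_0(k,\kappa)$. Then every centred solution with $M\le M_0$ satisfies*
$$M\le C\eta^{1/2}<M_0 .$$
*Moreover, $|a'|\le1$ on $[s_0,s_1]$ and $W\ge1/20$ for $s\ge s_1-1$. If $\tau=0$, then $\mu=0$.*

**Proof.** Put $\sigma=(M_0+\eta)^{1/2}$. We choose $M_0$ and $k_0$ so that $\sigma$ is smaller than several absolute constants.

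*Step 1: Location of the contacts.* By (5) and (1),
$$|a|\le1+C\sigma^2\ \text{ on }[s_0,s_1],\qquad a\cos\vartheta\le-1+C\sigma^2\ \text{ on }\operatorname{supp}\nu . \tag{8}$$
Hence $|a+\cos\vartheta|+\sin^2\vartheta\le C\sigma^2$ on $\operatorname{supp}\nu$. By (7) we have $|a''|\le C\sigma^2$. Interpolation on intervals of length $1/\sigma\le k$ gives $|a'|\le C\sigma\le1$. So any two points $(s,\vartheta)$ and $(s',\vartheta')$ of $\operatorname{supp}\nu$ satisfy
$$|1-\cos\vartheta\cos\vartheta'|\le C\sigma(1+|s-s'|). \tag{9}$$

If $\mu\ne0$, then (6) and (8) at $s_\mu$ give $\tau e^{-3\eta s_\mu}\ge1/2$. Thus $\tau>0$ and $s_\mu\le s_1/3\le s_1-k/3$. In all cases it follows that
$$|a'(s_1)|\le C\eta,\qquad |Z(s)|+|Z'(s)|\le Ce^{-k/3}e^{-(s-s_1)}\quad(s\ge s_1). \tag{10}$$
For $s\ge s_1-1$, (5) and (6) give $W\ge\frac14-\frac16-C\sigma^2\ge\frac1{20}$.

At each point of $\operatorname{supp}\nu$, the $C^1$ function $W$ attains its minimum over $[s_0,s_1]\times\mathbb T$, and $s<s_1$. Therefore
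$$W_s\ge0\quad\text{on }\operatorname{supp}\nu . \tag{11}$$

*Step 2: An energy inequality.* Define
$$\mathcal M=\sup_I\int_Im^2\,ds,\qquad \mathcal A=\sup_I\int_{I\cap[s_0,s_1]}a'^2\,ds,$$
where $I$ runs through all intervals of length $k$. Both numbers are finite.

Fix $I$, and let $I^*$ be the concentric interval of length $3k$. Choose a smooth function $\omega(s)$ supported in $I^*$, with $0\le\omega\le1$, $|\omega'|\le C\eta$, and $\omega=1$ within distance $2$ of $I$. By (11), (5) and $n_0(I^*)\le Ck$,
$$0\le\int\omega^2a'\,dn_1+\int\omega^2(K_s*\nu)\,d\nu+C\eta^2 . \tag{12}$$

We have $2n_1=Z''+p_1Z'+p_0Z$ with $p_1=4+4\eta$ and $p_0=(2+\eta)(2+3\eta)$. We integrate by parts, using (10) and the fact that $Z$ vanishes to the left of $s_0$. This yields
$$2\int\omega^2a'\,dn_1=\int_{s_0}^{s_1}\Big(-(Z'+p_1Z)(\omega^2a')'+p_0\,\omega^2a'Z\Big)ds+O(\eta^2).$$
By (7),
$$|(\omega^2a')'-\omega^2Z|+\omega^2|Z-a''|\le C(\eta|a'|+\eta^2)\mathbf 1_{I^*}.$$
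Moreover $|Z|+|Z'|\le Cm$, and
$$-\int_{s_0}^{s_1}\omega^2ZZ'\,ds\le C\eta\mathcal M,\qquad \int_{s_0}^{s_1}\omega^2a'a''\,ds\le\tfrac12a'(s_1)^2+C\eta\mathcal A .$$
In the last inequality the boundary term at $s_0$ is nonpositive and has been dropped. We insert these estimates in (12) and use (10) and $p_1\ge4$. The result is
$$2\int_{\mathbb R}\omega^2Z^2\,ds-\int\omega^2(K_s*\nu)\,d\nu\le C\eta(\mathcal M+\mathcal A+\eta). \tag{13}$$

*Step 3: Coercivity of the left-hand side.* Let $\tilde\nu=\omega\nu$ and $\tilde n_l=\omega n_l$. By (3) we have $\int_{I^*}m\,dn_0\le C\mathcal M$. Since $|\omega(s)-\omega(s')|\le C\eta|s-s'|$, Lemma 3.1 gives
$$\int\omega^2(K_s*\nu)\,d\nu=\int(K_s*\tilde\nu)\,d\tilde\nu+O(\eta\mathcal M). \tag{14}$$
Next,
$$\int\omega^2Z^2\,dt=4\iiint\omega(t)^2\cos\vartheta\cos\vartheta'\;\Phi(t-s)\Phi(t-s')\,dt\,d\nu(s,\vartheta)\,d\nu(s',\vartheta').$$
By (9), the factor $\omega(t)^2\cos\vartheta\cos\vartheta'$ differs from $\omega(s)\omega(s')$ by at most $C\sigma(1+|t-s|)(1+|t-s'|)$. The difference vanishes unless $t\in I^*$ or $s\in I^*$. Hence, by (3),
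$$\int\omega^2Z^2\,dt=4\int(\Phi*\tilde n_0)^2\,dt+O(\sigma\mathcal M). \tag{15}$$

We evaluate the main terms of (14) and (15) by Parseval's formula. A direct computation gives
$$\operatorname{Re}\frac{i\xi}{P_l(i\xi)}=\frac{2(\alpha+\beta)\,\xi^2\,(\alpha\beta-\xi^2-l^2)}{|P_l(i\xi)|^2}.$$
This is nonpositive for $|l|\ge2$. So the left-hand side of (13) is at least
$$\frac1{2\pi}\int Q_\eta(\xi)\,|\widehat{\tilde n_0}(\xi)|^2\,d\xi-C\sigma\mathcal M,$$
where
$$Q_\eta(\xi)=\frac{8}{(\xi^2+(2+\eta)^2)(\xi^2+(2+3\eta)^2)}-\frac{2(\alpha+\beta)\,\xi^2(\alpha\beta-\xi^2)}{(\xi^2+\alpha^2)^2(\xi^2+\beta^2)^2}.$$

For $x=\xi^2>0$, the inequality $8x(1-x)\le(1+x)^2$ implies
$$\frac{4x(1-x)}{(1+x)^4}\le\frac{8}{(4+4x)^2}<\frac8{(4+x)^2}.$$
Together with $Q_0(0)=1/2$, this shows that $Q_0>0$ on $\mathbb R$. For $|\xi|\ge2$ the subtracted term in $Q_\eta$ is negative. For $|\xi|\le2$ we use continuity in $\eta$. We conclude that
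$$Q_\eta(\xi)\ge C'(4+\xi^2)^{-2}\qquad(\xi\in\mathbb R,\ k\ge k_0).$$

The function $(4+\xi^2)^{-2}$ is the squared modulus of the Fourier transform of $\Phi_0(s)=se^{-2s}\mathbf 1_{s>0}$. Put $N(s)=n_0([s-2,s-1])$. Since $\tilde n_0\ge0$, we have $\Phi_0*\tilde n_0\ge C'N$ on $I$. Thus (13) gives
$$\int_IN^2\,ds\le C\sigma\mathcal M+C\eta(\mathcal A+\eta).$$
On the other hand, $m(s)\le C\sum_{j\in\mathbb Z}e^{-|j|/4}N(s+j)$. By Minkowski's inequality, $\mathcal M\le C\sup_I\int_IN^2\,ds$. For small $\sigma$ we obtain
$$\mathcal M\le C\eta(\mathcal A+\eta). \tag{16}$$

*Step 4: Interpolation.* Consider the $L^2$ norms on a subinterval of $[s_0,s_1]$ of length $k$. We have
$$\|a'\|^2\le C\big(\|a\|\,\|a''\|+\eta^2\|a\|^2\big),\qquad\|a\|^2\le C/\eta .$$
By (7) and (16),
$$\|a''\|^2\le C(\mathcal M+\eta^2\mathcal A+\eta^3)\le C\eta(\mathcal A+\eta).$$
Hence $\mathcal A\le C(\mathcal A+\eta)^{1/2}$, so $\mathcal A\le C$. Now (3) and (16) give $M^2\le C\mathcal M\le C\eta$. Finally we increase $k_0$ so that $C\eta^{1/2}<M_0$. $\square$

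### 3.4 Existence of centred solutions

**Lemma 3.4.** *Let $k\ge k_0$ and $\rho\le\rho_0(k,\kappa)$. For $\tau=1$ and every $\delta\in(0,\rho/e)$ there is $c\in\mathbb R^2$ such that the solution of (1), (2) is centred and $M<M_0$.*

**Proof.** Fix $\delta$. The function $w\in H^2(\Omega)$ depends continuously on $(c,\tau)$. Testing (1) with $\varphi=1$ bounds the mass of $\mu$, so $\mu=Lw-g$ is weak\* continuous. Hence $M$ is continuous. By interior regularity in $\{r<\delta\}$, the map $\Psi(c,\tau)=(w(0),\Delta w(0))$ is continuous as well.

The set
$$\mathcal O=\{(c,\tau):\ |c|<1,\ M<M_0\}$$
is bounded and relatively open in $\mathbb R^2\times[0,1]$. By Lemma 3.2 (i) and Lemma 3.3, $\Psi$ has no zero on its relative boundary. By the general homotopy invariance of the degree (see [11]), the Brouwer degree of $\Psi(\cdot,\tau)$ on the slice $\mathcal O_\tau$ does not depend on $\tau$.

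Whenever $\mu=0$, we have $\Psi(c,\tau)=c$. So by Lemma 3.3, the only possible zero in $\mathcal O_0$ is $c=0$. Since $h_0>0$ on $E$, we have $\mu=0$ for $\tau=0$ and all small $c$. Hence the degree equals one, and $\Psi(\cdot,1)$ has a zero in $\mathcal O_1$. $\square$

## 4 Chattering of the optimal state

**Proof of Theorem 2.1.** Fix a large odd $k$ and $\rho\le\rho_0(k,\kappa)$.

*Passage to the limit.* Let $(w_\delta,\mu_\delta)$ be the solutions from Lemma 3.4, with parameters $c_\delta$. The bound $M\le1$ gives $\mu_\delta(\{r\le t\})\le C_kt^{d-2}$. Along a sequence $\delta\to0$ we therefore have $c_\delta\to c$ and $\mu_\delta\to\mu$ weak\*, where $\mu(\{0\})=0$.

The functions $w_\delta$ converge uniformly to $w=\mathcal G(g+\mu)$, where $g$ is the polynomial (2) with $\tau=1$. We have $\int w\,d\mu=0$. By Lemma 3.3, $w\ge0$ on $\overline\Omega$ and $w>0$ for $s\ge s_1-1$. So (1) holds with $E=\overline\Omega$.

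We define $W,a,\nu,n_l,Z$ for the limit as before. On the half cylinder $s<s_1$ we have $M\le C\eta^{1/2}$, $|a'|\le1$, inequality (7), and
$$|W-1-a\cos\vartheta|\le C\eta^{1/2},\qquad|W_{\vartheta\vartheta}-W_{ss}+a\cos\vartheta|\le C\eta^{1/2}. \tag{17}$$
Indeed, for $\delta>0$ these estimates hold on $(s_0,s_1)$ by Lemmas 3.1–3.3, and they pass to the limit in the sense of distributions. In particular $|a|\le1+C\eta^{1/2}$. This implies $\nu\ne0$, because otherwise $a=e^{-3\eta s}(1-r^d)^4$ would be unbounded.

*Alternation of the contacts.* Every nonzero solution of $a''+4\eta a'+3\eta^2a=0$ is unbounded as $s\to-\infty$. Since our $a$ is bounded, (7) implies
$$a=\Lambda*n_1+O(\eta),\qquad \Lambda=\Big(k\,(e^{-\eta s}-e^{-3\eta s})\mathbf 1_{s>0}\Big)*\Phi .$$
The kernel $\Lambda$ vanishes for $s\le0$ and satisfies $0\le\Lambda(s)\le Cke^{-\eta s}$.

Let $(s,\vartheta)\in\operatorname{supp}\nu$. For large $k$, (17) gives $a(s)\cos\vartheta\le-3/4$. Hence
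$$\int_{s'<s}\Lambda(s-s')\cos\vartheta\cos\vartheta'\,d\nu(s',\vartheta')\le-\tfrac12 .$$
The part of the integral with $s'\le s-2k\log k$ has modulus at most $CM<1/4$. So there is a point $(s',\vartheta')\in\operatorname{supp}\nu$ with
$$s-2k\log k<s'<s,\qquad\cos\vartheta\cos\vartheta'<0 .$$
The numbers $a(s)$ and $a(s')$ then have opposite signs and modulus at least $3/4$. Thus $s-s'\ge1$, and $a$ has a zero between $s'$ and $s$. By (17), $W\ge1/2$ on the corresponding circle.

Iterating, we obtain points of $\operatorname{supp}\mu$ with radii $t_1>t_2>\dots\to0$ and $t_{j+1}>k^{-2}t_j$. We also obtain radii $r_j\in(t_{j+1},t_j)$ with $w>0$ on $\{r=r_j\}$. Then $r_{j+1}\ge k^{-4}r_j$. The open annulus $\{r_{j+1}<r<r_j\}$ meets $\operatorname{supp}\mu$, so it has positive $\mu$-measure.

*Position of the active set.* Let $W(s,\vartheta)=0$. Then $s<s_1-1$. By (17), $\vartheta=\vartheta_0+h$ with $\vartheta_0\in\pi\mathbb Z$ and $|h|\le C\eta^{1/4}$. By symmetry, $W(s,\vartheta_0-h)=0$ as well.

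Suppose that $h\ne0$. Let $D$ be the square with vertices $(s,\vartheta_0\pm h)$ and $(s\pm h,\vartheta_0)$. For large $k$, (17) and $|a'|\le1$ give $W_{\vartheta\vartheta}-W_{ss}\ge1/2$ on $D$. Integration along the characteristics yields
$$0<\iint_D(W_{\vartheta\vartheta}-W_{ss})=2\big[W(s,\vartheta_0+h)+W(s,\vartheta_0-h)-W(s+h,\vartheta_0)-W(s-h,\vartheta_0)\big]\le0 .$$
This is a contradiction. Hence $\sin k\theta=0$ at every zero of $w$ with $r>0$.

*The desired state.* Choose $\gamma>0$ with $\gamma\max w<y_b-y_a$, and define
$$y_d=(1+\kappa)y_b-\kappa\gamma g .$$
This is a polynomial. The system (1) is positively homogeneous. Hence $y_*=y_b-\gamma w>y_a$ is the optimal state of $\mathbf P$, and $\mu_*=\kappa\gamma\mu$ is its multiplier. $\square$

**Remark 4.1.** The active set lies in $\{r<2\rho\}$, and $\rho$ can be taken arbitrarily small. The function $y_d-(1+\kappa)y_b$ vanishes to order $k-1$ at the centre. The proof gives no explicit value for $k$ or for the degree of $y_d$.

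## 5 Lavrentiev Prox Regularization

Let $S=A^{-1}$. For $\lambda>0$, $\varepsilon\ge0$ and $v\in L^\infty(\Omega)$, the regularized problem of [8] is

$$
\mathbf P_{\lambda,\varepsilon,v}\ \begin{cases}
\text{minimize } \frac12\|Su-y_d\|^2_{L^2}+\frac\kappa2\|u\|^2_{L^2}+\frac\varepsilon2\|u-v\|^2_{L^2}\ \text{ subject to}\\
y_a\le\lambda(u-v)+Su\le y_b\ \text{ in }\Omega .
\end{cases}
$$

Let $u_{n+1}$ solve $\mathbf P_{\lambda_n,\varepsilon_n,v_n}$. The prox method uses $v_n=u_n$. The non-prox method uses $v_n=0$ and $\varepsilon_n=0$.

**Theorem 5.1.** *Let $y_d$ and $r_j$ be as in Theorem 2.1. Assume that $(v_n)_n$ is bounded in $L^2(\Omega)$ and that*
$$\lambda_n\to0,\qquad\varepsilon_n\to0,\qquad\lambda_n\|v_n\|_{L^\infty}\to0,\qquad\|u_{n+1}-u_*\|_{L^2}\to0 .$$
*Then for every $J$ and all sufficiently large $n$, the regularized constraint is inactive near the circles $r=r_1,\dots,r_{J+1}$. It is active on a set of positive area in each of the $J$ annuli between them.*

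**Remark 5.2.** For the prox method, these assumptions follow from the hypotheses and the conclusion of [8, Theorem 5.4]. For the convergence of the non-prox method as $\lambda_n\to0$, see [13].

**Proof.** We omit the index on $u,v,\lambda,\varepsilon$ and put $z=\lambda(u-v)+Su$. Since $\lambda+S$ is an isomorphism of $L^2(\Omega)$, there is $\mu_n\in L^2(\Omega)$ with
$$(\kappa+\varepsilon)u-\varepsilon v+S(Su-y_d)+(\lambda+S)\mu_n=0 . \tag{18}$$
Here $\mu_n\ge0$ where $z=y_b$, $\mu_n\le0$ where $z=y_a$, and $\mu_n=0$ elsewhere. By (18) and the optimality system of $\mathbf P$, we have $(\lambda+S)\mu_n\to S\mu_*$ in $L^2(\Omega)$.

Let $\bar u$ be the constant with $(\lambda+S)\bar u=(y_a+y_b)/2$. Then
$$\tfrac12(y_b-y_a)\|\mu_n\|_{L^1}=\big((\lambda+S)\mu_n,u-\bar u\big)-\lambda(\mu_n,v)\le O(1)+o(1)\|\mu_n\|_{L^1}.$$
So $\mu_n$ is bounded in $L^1(\Omega)$, and $S\mu_n$ is bounded in $L^2(\Omega)$. Hence $\lambda\mu_n\to0$ weakly in $L^2(\Omega)$. It follows that $\mu_n\to\mu_*$ in the sense of distributions and that $\lambda S\mu_n\to0$ uniformly.

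The function $z$ is the pointwise projection onto $[y_a,y_b]$ of
$$z+\frac{\lambda^2\mu_n}{\kappa+\varepsilon}=Su-\frac{\lambda}{\kappa+\varepsilon}\big(\kappa v+S(Su-y_d)+S\mu_n\big).$$
The right-hand side converges to $y_*$ in $L^\infty(\Omega)$. This proves the first assertion.

For each of the $J$ annuli, take a test function $\varphi\ge0$ supported in it with $\int\varphi\,d\mu_*>0$. Then $(\mu_n,\varphi)>0$ for large $n$, which proves the second assertion. $\square$

## 6 Examples

In this section we compare Theorem 2.1 with the one-dimensional case and transfer it to other domains and data.

**Example 1.** Let $\Omega$ be a bounded interval and let $y_d$ be analytic on $\overline\Omega$. Then $\{y_*=y_b\}$ has finitely many components.

Otherwise, infinitely many gaps between active points accumulate at some point from one side. Take a short interval $I$ on this side. We may assume that the lower bound is inactive on $I$, and that either $g>0$ on $I$ or $g\le0$ on $I$. On short intervals $L$ is disconjugate. Hence its Green's function for the conditions $w=w'=0$ at both ends of a subinterval of $I$ is positive (see [6, Chapter 3]).

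On a gap we have $w>0$ and $Lw=g$, so $g>0$ on $I$. Now take three active points $x_1<x_2<x_3$ in $I$. Since $Lw=g+\mu>0$ on $(x_1,x_3)$, we get $w(x_2)>0$, a contradiction.

**Example 2.** Let $\Omega\subset\mathbb R^3$ be the product of the unit disc and an interval, and take $y_d$ from Theorem 2.1. The optimal state does not depend on the third variable. So the active set again has infinitely many components, and they accumulate at the axis.

**Example 3.** Let $\Omega\subset\mathbb R^2$ be any bounded Lipschitz domain with $0\in\Omega$. Choose $\rho$ so small that $\{r\le4\rho\}\subset\Omega$. In $\{3\rho<r<4\rho\}$, join the function $w$ of section 4 smoothly to a positive constant, keeping it positive. The new function satisfies (1) with the same $\mu$ and a smooth $g$. So the same chattering occurs for a desired state in $C^\infty(\overline\Omega)$ that is a polynomial near the active set.

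**Example 4.** On the disc, $y_*\in C(\overline\Omega)$ and the distribution $\mu_*$ depend continuously on $y_d\in L^2(\Omega)$. So for every $J$, all desired states in some $L^2$-neighbourhood of the polynomial from Theorem 2.1 produce at least $J$ active components. Consequently the number of components cannot be bounded in terms of the degree of $y_d$, even if a null set of polynomials is excluded.

## 7 Conclusion

We have shown that a constant state bound in a strictly convex elliptic control problem can chatter at an interior point, although the desired state is a polynomial and a Slater control exists. Analyticity of the data therefore does not justify the assumption that the active set has finitely many pieces. Under the assumptions of Theorem 5.1, the number of pieces is also unbounded along the Lavrentiev and Lavrentiev prox iterations.

The construction uses a high order of symmetry and a desired state that is flat at the accumulation point. It does not decide whether analytic data can produce chattering at a point where $y_d\ne(1+\kappa)y_b$.

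## REFERENCES

[1] G. Aleksanyan, *Regularity of the free boundary in the biharmonic obstacle problem*. Calc. Var. Partial Differential Equations, **58** (2019); arXiv:1603.06819.

[2] M. Bergounioux and K. Kunisch, *On the structure of Lagrange multipliers for state-constrained optimal control problems*. Systems Control Lett., **48** (2003), 169–176.

[3] L.A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*. Ann. Scuola Norm. Sup. Pisa Cl. Sci., **6** (1979), 151–184.

[4] E. Casas, *Control of an elliptic problem with pointwise state constraints*. SIAM J. Control Optim., **24** (1986), 1309–1318.

[5] E. Casas, M. Mateos and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*. ESAIM Control Optim. Calc. Var., **20** (2014), 803–822.

[6] W.A. Coppel, *Disconjugacy*. Lecture Notes in Mathematics 220, Springer, Berlin (1971).

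[7] D. Danielli and A. Haj Ali, *A survey on obstacle-type problems for fourth order elliptic operators*. arXiv:2211.09311 (2022).

[8] M. Gugat, *Lavrentiev-prox-regularization for optimal control of PDEs with state constraints*. Comput. Appl. Math., **28** (2009), 231–257.

[9] M. Hintermüller and W. Ring, *A level set approach for the solution of a state-constrained optimal control problem*. Numer. Math., **98** (2004), 135–166.

[10] V.A. Kondrat'ev, *Boundary value problems for elliptic equations in domains with conical or angular points*. Trudy Moskov. Mat. Obshch., **16** (1967), 209–292.

[11] J. Leray and J. Schauder, *Topologie et équations fonctionnelles*. Ann. Sci. École Norm. Sup., **51** (1934), 45–78.

[12] H. Lewy, *On the coincidence set in variational inequalities*. J. Differential Geom., **6** (1972), 497–501.

[13] C. Meyer, U. Prüfert and F. Tröltzsch, *On two numerical methods for state-constrained elliptic control problems*. Optim. Methods Softw., **22** (2007), 871–899.

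[14] V.M. Popov, *Absolute stability of nonlinear systems of automatic control*. Autom. Remote Control, **22** (1962), 857–875.

[15] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*. J. Optim. Theory Appl., **31** (1980), 85–99.

[16] D.G. Schaeffer, *Some examples of singularities in a free boundary*. Ann. Scuola Norm. Sup. Pisa Cl. Sci., **4** (1977), 133–144.

[17] G.S. Weiss, *A homogeneity improvement approach to the obstacle problem*. Invent. Math., **138** (1999), 23–50.
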